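# METRIC REGULARITY OF PARAMETRIC VARIATIONAL SYSTEMS AT FOLDS AND OTHER DEGENERATE POINTS OF THE BASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aragón Artacho and Mordukhovich proved that the solution map of $0\in f(x,y)+Q(y)$ is metrically regular exactly when the field $Q$ is Lipschitz-like, provided that the base $f$ is Lipschitz continuous and well approximated in $x$ by a surjective operator. We extend this theorem and its modulus estimates, in Banach spaces, to continuous bases that are open at a uniform linear rate off a thin exceptional set and are calm, with uniform constants, at just one point of each fiber. This yields necessary and sufficient conditions, valid for arbitrary fields, in three situations where $\nabla_xf$ need not be surjective: folds, higher-order singularities that are uniformly regular in all directions, and corank-one bases whose singular part is a fixed real-analytic function on $\mathbb R^n$. In each case $Q$ is replaced by explicit roots of $Q$, and in the third the regularity bound is computed exactly. For square $C^2$ systems with a scalar decision variable, an isolated fiber point, and a simple zero of the Jacobian determinant, we show that a criterion of this kind exists only at folds.

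*Keywords:* Parametric variational systems; Metric regularity and subregularity; Lipschitz-like property; Degenerate parameterization; Folds; Łojasiewicz inequality

## 1 Introduction

This paper deals with parametric *generalized equations* [14]

$$0\in f(x,y)+Q(y), \tag{1.1}$$

where $x\in X$ is the parameter, $y\in Y$ is the decision variable, $f\colon X\times Y\to Z$ is the *base*, and $Q\colon Y\rightrightarrows Z$ is the *field*. We ask for which fields the *solution map*

$$S(x):=\{y\in Y\mid 0\in f(x,y)+Q(y)\} \tag{1.2}$$

is metrically regular around a point $(\bar x,\bar y)$ of its graph.

Aragón Artacho and Mordukhovich [1, Theorem 3.3] answered this question for Lipschitz continuous bases that are well approximated in $x$ by a surjective linear operator. In that case $S$ is metrically regular if and only if $Q$ is Lipschitz-like, $S$ is subregular if and only if $Q$ is calm, and the moduli estimate each other. In [2] they replaced the linear approximation by partial metric regularity of $f$. The sufficiency part was extended to set-valued bases and to compositions in [5, 6], again under linear openness assumptions.

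When $\nabla_xf(\bar x,\bar y)$ is not surjective, the available results are of a different nature. Gfrerer and Outrata [8] gave sufficient conditions for the Lipschitz-like property of implicit multifunctions in finite dimensions through directional coderivatives. The theory of 2-regular and $p$-regular mappings [3, 10, 16] supplies error bounds and covering estimates, and Roubal [15] recently obtained anisotropic estimates of this type for generalized equations with a fixed source point. We know of no earlier counterpart of the equivalence in [1] for arbitrary fields at such points.

The system $x_1^2-x_2^2\in Q(y)$, with $x\in\mathbb R^2$ and $y\in\mathbb R$, shows what has to change. The fields $y^2$ and $|y|^{3/2}$ are of class $C^1$ and have the same value and derivative at zero, yet only the first gives a metrically regular solution map. Our results show that for *every* field with $0\in Q(0)$,

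$$\operatorname{reg}S(0,0)=\operatorname{lip}(\Delta\circ Q)(0,0),\qquad \Delta(s):=\operatorname{sgn}(s)\sqrt{|s|}.$$

A change of variables does not reduce this to [1, 2], because $\Delta(x_1^2-x_2^2)$ is not Lipschitz continuous. We therefore first remove Lipschitz continuity of the base from the equivalence theorem.

Section 2 collects definitions and tools. In Section 3 we prove the main result, Theorem 3.3. It concerns continuous bases that are linearly open off an exceptional set and calm at one point of each fiber. It contains [1, Theorem 3.3] with the same constants and, like that theorem, needs no closedness of the field.

Section 4 treats degenerate bases. We characterize metric regularity and subregularity of $S$ at higher-order singularities that are uniformly regular in all directions, and in particular at folds of $C^2$ bases with arbitrary dependence on $y$. We then compute the exact regularity bound when the singular part of the base is a real-analytic scalar function on $\mathbb R^n$ that does not depend on the remaining variables.

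Section 5 shows that some restriction on the singularity is unavoidable. Within a class of corank-one bases that contains Whitney's fold and cusp, only folds admit a criterion of Lipschitz-like type, whatever compatible metric is used.

Several ideas are borrowed. Passing from pointwise to neighborhood estimates by Ekeland's principle is standard [9, 11]. The link between the Łojasiewicz inequality and Lipschitzian behavior of level sets is due to Bolte, Daniilidis, Ley, and Mazet [4]. The points of least gradient on level sets, which we use in Theorem 4.4, form the *talweg* of [4, 12]. The anisotropic scaling in Theorem 4.1 comes from $p$-regularity theory; see [15].

Throughout, spaces are real Banach spaces, products carry the maximum norm, and $\mathbb B_r(x)$ is the closed ball of radius $r$ centered at $x$. We put $\bar z:=-f(\bar x,\bar y)\in Q(\bar y)$, $\mathbb R_+:=[0,\infty)$, and $\mathbb R_-:=(-\infty,0]$.

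## 2 Definitions and Preliminaries

**Definition 2.1. (Regularity and Lipschitzian properties.)**

(i) A mapping $F\colon X\rightrightarrows Y$ is *metrically regular around* $(\bar x,\bar y)\in\operatorname{gph}F$ if there is $\sigma>0$ such that $d(x,F^{-1}(y))\le\sigma\, d(y,F(x))$ for all $(x,y)$ near $(\bar x,\bar y)$. It is *subregular at* $(\bar x,\bar y)$ if this holds with $y=\bar y$.

(ii) A mapping $T\colon Y\rightrightarrows W$ is *Lipschitz-like around* $(\bar y,\bar w)\in\operatorname{gph}T$ if there is $\ell>0$ such that
$$d(w,T(y'))\le\ell\|y-y'\|$$
for all $y,y'$ near $\bar y$ and all $w\in T(y)$ near $\bar w$. It is *calm at* $(\bar y,\bar w)$ if this holds with $y'=\bar y$.

The infima of the admissible constants are denoted by $\operatorname{reg}$, $\operatorname{subreg}$, $\operatorname{lip}$, and $\operatorname{clm}$. They equal $\infty$ when the property fails. We constantly use the equalities [1, Proposition 2.4]

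$$\operatorname{reg}F(\bar x,\bar y)=\operatorname{lip}F^{-1}(\bar y,\bar x),\qquad \operatorname{subreg}F(\bar x,\bar y)=\operatorname{clm}F^{-1}(\bar y,\bar x).$$

A bounded linear operator $A$ is surjective exactly when $\operatorname{reg}A<\infty$. For a nonzero linear functional, $\operatorname{reg}A=1/\|A\|$.

The next statement is a special case of [1, Lemma 3.1].

**Proposition 2.2. (Lyusternik–Graves theorem with a parameter.)** *Let $h\colon X\times Y\to Z$, let $A\colon X\to Z$ be a bounded linear operator, and let $\gamma>\operatorname{reg}A$ and $\mu\ge0$ satisfy $\gamma\mu<1$. Suppose that near $(x,y)$ the mappings $h(\cdot,y')-A$ are $\mu$-Lipschitz and the mappings $h(x',\cdot)$ are $\eta$-Lipschitz. Then, for all $(y',z')$ near $(y,h(x,y))$,*

$$d\big(x,\{x'\mid h(x',y')=z'\}\big)\le\frac{\gamma}{1-\gamma\mu}\big(\|z'-h(x,y)\|+\eta\|y'-y\|\big).$$

If $h$ is $C^1$, the factor on the right can thus be any number greater than $\operatorname{reg}\nabla_xh(x,y)$, and $\eta$ can be any number greater than $\|\nabla_yh(x,y)\|$.

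**Lemma 2.3. (Maximal points.)** *Let $\Omega\subset[0,1]\times W$ be closed, let $\ell>0$, and write $(t,a)\preceq(s,b)$ when $\|b-a\|\le\ell(s-t)$. Then every point of $\Omega$ lies below a maximal point of $\Omega$.*

*Proof.* Apply Ekeland's principle [7] to the function $(t,a)\mapsto-t$ on $\Omega$ with the complete metric $\max\{|t-s|,\|a-b\|/\ell\}$. $\square$

## 3 Metric Regularity of Solution Maps for Non-Lipschitzian Bases

Let $W=W_0\times W_1$ with $W_1\ne\{0\}$, and identify $W_1$ with $\mathbb R$ if it is one-dimensional. In this section we study

$$S(x):=\{y\in Y\mid g(x,y)\in R(y)\}, \tag{3.1}$$

where $g=(g_0,g_1)\colon X\times Y\to W$ is continuous around $(\bar x,\bar y)$, the mapping $R\colon Y\rightrightarrows W$ is arbitrary, and $\bar w:=g(\bar x,\bar y)=(\bar w_0,0)\in R(\bar y)$. Put $P:=S^{-1}$, and denote the *fibers* of $g$ by

$$\Gamma(y,w):=\{x\in X\mid g(x,y)=w\}.$$

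A point $(x,y)$ is *exceptional* if $g_1(x,y)=0$. The symbol $J$ stands for $W_1$ or, when $W_1=\mathbb R$, for one of the sets $\mathbb R,\mathbb R_+,\mathbb R_-$. We write $W_J:=W_0\times J$ and $R_J(y):=R(y)\cap W_J$.

Let $w=g(x,y)$. We call $g$ *$(\kappa,\beta)$-open at* $(x,y)$ if

$$d(x,\Gamma(y',w'))\le\kappa\|w'-w\|+\beta\|y'-y\| \tag{3.2}$$

for all $(y',w')$ near $(y,w)$. We call it *$(L,\eta)$-calm at* $(x,y)$ if

$$\|g(x',y')-w\|\le L\|x'-x\|+\eta\|y'-y\| \tag{3.3}$$

for all $(x',y')$ near $(x,y)$. In both notions the neighborhood may depend on the point. Our assumptions are as follows.

**(A1)** There are $\kappa>0$ and $\beta\ge0$ such that $g$ is $(\kappa,\beta)$-open at every nonexceptional point near $(\bar x,\bar y)$.

**(A2)** Near $(\bar x,\bar y)$ the values of $g_1$ lie in $J$. For every exceptional $(x,y)$ near $(\bar x,\bar y)$ and every connected component $C$ of $J\setminus\{0\}$, we have $x\in\operatorname{cl}\{x'\mid g_1(x',y)\in C\}$.

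**(A3)** For every neighborhood $U$ of $\bar x$ there are $L,\eta\ge0$ with the following property. For each $(y,w)\in Y\times W_J$ near $(\bar y,\bar w)$ one can select $x\in\Gamma(y,w)\cap U$ such that $g$ (if $w_1\neq0$) or $g_0$ (if $w_1=0$) is $(L,\eta)$-calm at $(x,y)$.

We say that (A3) holds *uniformly* if, for each $U$, the mapping $g$ itself satisfies (3.3) at all the selected points on balls of a common radius.

The first lemma turns (3.2) into an estimate on a fixed neighborhood. Given $w'\in W$, call an exceptional point $(x,y)$ *$w'$-accessible* if $x$ is the limit of points $x_k$ with $g_1(x_k,y)\ne0$ and, when $W_1=\mathbb R$, with $g_1(x_k,y)\,w_1'\ge0$.

**Lemma 3.1. (Lifting of segments.)** *Let $g$ be continuous on $N:=\mathbb B_r(\bar x)\times\mathbb B_r(\bar y)$ and $(\kappa,\beta)$-open at the nonexceptional points of $N$. Take $(x,y)\in N$, $y'\in\mathbb B_r(\bar y)$, and $w'\in W$. Put $w:=g(x,y)$ and $\lambda:=\kappa\|w'-w\|+\beta\|y'-y\|$, and suppose that $\|x-\bar x\|+\lambda<r$. Then $d(x,\Gamma(y',w'))\le\lambda$ in each of the following cases:*

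(a) *$w_1+t(w_1'-w_1)\ne0$ for all $t\in[0,1)$;*

(b) *$(x,y)$ is exceptional and $w'$-accessible;*

(c) *all exceptional points of $N$ are $w'$-accessible.*

*Proof.* Write $y(t):=y+t(y'-y)$ and $w(t):=w+t(w'-w)$.

In case (a), take $\ell$ with $\lambda<\ell<r-\|x-\bar x\|$ and apply Lemma 2.3 to the closed set
$$\Omega:=\{(t,\xi)\in[0,1]\times\mathbb B_r(\bar x)\mid g(\xi,y(t))=w(t)\}.$$
Let $(t,\xi)\succeq(0,x)$ be maximal. If $t<1$, then $(\xi,y(t))$ is nonexceptional. For $s$ slightly larger than $t$, openness gives $\xi'\in\Gamma(y(s),w(s))$ with $\|\xi'-\xi\|\le\ell(s-t)$. Since $\|\xi'-x\|\le\ell$, we have $(s,\xi')\in\Omega$, contrary to maximality. Hence $t=1$ and $d(x,\Gamma(y',w'))\le\ell$. Now let $\ell\downarrow\lambda$.

In case (b), take $x_k\to x$ from the definition of accessibility and put $w^k:=g(x_k,y)\to w$. Condition (a) can fail for $w^k$ and $w'$ only if $w_1^k$ is a negative multiple of $w_1'\ne0$. By the sign condition, this requires $\dim W_1\ge2$. In that event choose a unit vector $e\in W_1$ not parallel to $w_1'$ and apply case (a), with $y$ fixed, to the target $w^k+(0,\|w_1^k\|e)$. This replaces $x_k$ by points that still tend to $x$ and whose $g_1$-values are not parallel to $w_1'$. Thus (a) may be applied at $x_k$ for all large $k$, and the claim follows as $k\to\infty$.

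In case (c), it remains to consider $w_1\neq0$ with $w_1(t)=0$ for a unique $t\in(0,1)$. For small $\varepsilon>0$, case (a) gives $x''\in\Gamma(y(t),w(t))$ with $\|x''-x\|\le t\lambda+\varepsilon$. Case (b) gives $d(x'',\Gamma(y',w'))\le(1-t)\lambda$. Add the two estimates and let $\varepsilon\downarrow0$. $\square$

The second lemma transfers the Lipschitz-like property from $P$ to the field. It uses a new point of the fiber at each step and pays for leaving the exceptional set only once.

**Lemma 3.2. (From the solution map to the field.)** *Let $U\ni\bar x$ and $V\ni\bar y$ be open, let $g$ be continuous on $U\times V$, and let*

$$d(x,P(y'))\le\sigma\|y-y'\|\quad\text{for all } y,y'\in V,\ x\in P(y)\cap U. \tag{3.4}$$

*Suppose that points $x\in\Gamma(y,w)\cap U$ are selected as in* (A3)*, with constants $L$ and $\eta$. Suppose also that, for each selected point, $g$ maps a neighborhood of $(x,y)$ into $W_J$ and*

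$$d(x,\Gamma(y',w'))\to0\quad\text{as }(y',w')\to(y,w)\text{ in }Y\times W_J. \tag{3.5}$$

*Then $\operatorname{lip}R_J(\bar y,\bar w)\le L\sigma+\eta$.*

*Proof.* Let $E$ be the closure of $\operatorname{gph}R_J$, and fix $\ell>L\sigma+\eta$. Take $(y,w)\in E$ near $(\bar y,\bar w)$ and its selected point $x$. Choose $(y_k,w^k)\in\operatorname{gph}R_J$ tending to $(y,w)$. By (3.5) there are $x_k\in\Gamma(y_k,w^k)\subset P(y_k)$ tending to $x$. Passing to the limit in (3.4), we get
$$d(x,P(y'))\le\sigma\|y-y'\|\quad\text{for all }y'\in V.$$
If $x'\in P(y')$ and $(x',y')$ is close to $(x,y)$, then $g(x',y')\in R_J(y')$. Continuity and calmness therefore give two facts.

(I) $w\in\operatorname{cl}R_J(y)$.

(II) For $y'$ close to $y$ there is $w'\in R_J(y')$ such that $w'\to w$ as $y'\to y$ and
$$\|w'-w\|\le\ell\|y'-y\|\ \text{ if }w_1\ne0,\qquad \|w_0'-w_0\|\le\ell\|y'-y\|\ \text{ if }w_1=0.$$

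Now let $y\ne y'$ be near $\bar y$, and let $w\in R_J(y)$ be near $\bar w$. Put $\lambda:=\ell\|y'-y\|$ and order the closed set
$$\Omega:=\{(t,a)\in[0,1]\times W\mid(y+t(y'-y),a)\in E\}$$
as in Lemma 2.3, with constant $\lambda$. All points of $W$ constructed below lie within $\lambda+\varepsilon$ of $w$, where $\varepsilon>0$ is small, so (I) and (II) apply to them. By (II), such a point $(t,a)$ with $t<1$ can be maximal only if $a_1=0$.

Let $(t,a)\succeq(0,w)$ be maximal. If $t=1$, then (I) gives $d(w,R_J(y'))\le\lambda$. If $t<1$, then $a_1=0$, and (II) provides $(s,b)\in\Omega$ with
$$s>t,\qquad\|b-a\|<\varepsilon,\qquad\|b_0-a_0\|\le\lambda(s-t).$$
Let $(\tau,e)\succeq(s,b)$ be maximal. If $\tau<1$, then $e_1=0=a_1$, and hence
$$\|e-a\|=\|e_0-a_0\|\le\lambda(\tau-s)+\lambda(s-t)=\lambda(\tau-t).$$
This contradicts the maximality of $(t,a)$. Thus $\tau=1$, and (I) gives $d(w,R_J(y'))\le\|e-w\|\le\lambda+\varepsilon$. Letting $\varepsilon\downarrow0$ shows that $R_J$ is Lipschitz-like with constant $\ell$. $\square$

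**Theorem 3.3. (Metric regularity and subregularity for non-Lipschitzian bases.)** *Let $S$ be given by* (3.1)*, and assume* (A1)–(A3)*.*

(i) *$S$ is metrically regular around $(\bar x,\bar y)$ if and only if $R_J$ is Lipschitz-like around $(\bar y,\bar w)$. In this case*
$$\operatorname{reg}S(\bar x,\bar y)\le\kappa\operatorname{lip}R_J(\bar y,\bar w)+\beta. \tag{3.6}$$
*If moreover $L$ and $\eta$ in* (A3) *do not depend on $U$, then*
$$\operatorname{lip}R_J(\bar y,\bar w)\le L\operatorname{reg}S(\bar x,\bar y)+\eta. \tag{3.7}$$

(ii) *If* (A3) *holds uniformly, then $S$ is subregular at $(\bar x,\bar y)$ if and only if $R_J$ is calm at $(\bar y,\bar w)$. Estimates* (3.6) *and* (3.7) *hold under the same provisos with $\operatorname{subreg}$ and $\operatorname{clm}$ in place of $\operatorname{reg}$ and $\operatorname{lip}$.*

*Proof.* By (A2), every exceptional point near $(\bar x,\bar y)$ is $w'$-accessible for every $w'\in W_J$. Lemma 3.1(c) and the continuity of $g$ show that (3.2) holds for all $x$ near $\bar x$, all $y,y'$ near $\bar y$, and all $w'\in W_J$ near $\bar w$.

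Let $\ell>\operatorname{lip}R_J(\bar y,\bar w)$, let $y,y'$ be near $\bar y$, and let $x\in P(y)$ be near $\bar x$. Then $w:=g(x,y)\in R_J(y)$ is near $\bar w$, so there is $w'\in R_J(y')$ with $\|w'-w\|\le\ell\|y-y'\|$. Since $\Gamma(y',w')\subset P(y')$, we obtain
$$d(x,P(y'))\le(\kappa\ell+\beta)\|y-y'\|.$$
This proves (3.6). The same argument with $y'=\bar y$ proves its counterpart in (ii).

Conversely, let $\sigma>\operatorname{reg}S(\bar x,\bar y)$, and choose small open neighborhoods $U$ and $V$ for which (3.4) holds. At the points selected in (A3), the additional requirements of Lemma 3.2 follow from (A2) and the first paragraph. That lemma gives the "only if" part of (i) and estimate (3.7).

Finally, assume that (A3) holds uniformly, and let $\sigma>\operatorname{subreg}S(\bar x,\bar y)$. Choose a small neighborhood $U$ on which $P$ satisfies the calmness estimate with a constant less than $\sigma$. Take $y$ near $\bar y$, $w\in R_J(y)$ near $\bar w$, and the selected point $x\in\Gamma(y,w)\cap U\subset P(y)$. There is $x'\in P(\bar y)$ with $\|x'-x\|\le\sigma\|y-\bar y\|$. For $y$ close enough to $\bar y$, the point $(x',\bar y)$ lies in the ball where (3.3) holds, and $g(x',\bar y)\in R_J(\bar y)$. Hence $d(w,R_J(\bar y))\le(L\sigma+\eta)\|y-\bar y\|$. $\square$

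**Remark 3.4. (Lipschitzian bases.)** Theorem 3.3 contains [1, Theorem 3.3]. There $f$ is Lipschitz continuous, and $f(\cdot,y)-A$ is $\mu$-Lipschitz for a surjective operator $A$ with $\mu\operatorname{reg}A<1$. Leaving aside the trivial case $Z=\{0\}$, take
$$W_0=\{0\},\qquad W_1=J=Z,\qquad g=-f-\bar z,\qquad R=Q-\bar z.$$
Let $\eta_x$ and $\eta_y$ be partial Lipschitz constants of $f$. By Proposition 2.2, $g$ is $(\kappa,\kappa\eta_y)$-open at all points near $(\bar x,\bar y)$, with $\kappa=\gamma/(1-\gamma\mu)$. This gives (A1) and (A2) and shows that nearby fibers meet any given neighborhood of $\bar x$. Thus (A3) holds uniformly with $(L,\eta)=(\eta_x,\eta_y)$. Passing to the infima of the constants gives the four estimates (3.12)–(3.15) of [1]. The same verification covers Lipschitzian bases that are metrically regular in $x$ uniformly in $y$, as in [2].

## 4 Metric Regularity via Roots of Fields for Degenerate Bases

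We return to (1.2) and write the base in the form produced by the Lyapunov–Schmidt reduction. Let $X=Z_0\times K$ and $Z=Z_0\times Z_1$ with $K,Z_1\ne\{0\}$, let $\bar x=(\bar z_0,0)$ and $\bar v:=(\bar z_0,\bar y)$, and suppose that

$$-f(x,y)=\big(x_0,\ c(v)+G(u,v)\big),\qquad x=(x_0,u),\quad v=(x_0,y),\quad G(0,\bar v)=0. \tag{4.1}$$

The mapping $c$ is arbitrary, and $Z_0=\{0\}$ is allowed. Given a homeomorphism $\Delta$ of $Z_1$ with $\Delta(0)=0$, put

$$g(x,y):=\big(x_0,\Delta(G(u,v))\big),\qquad Q^\Delta(y):=\big\{\big(z_0,\Delta(z_1-c(z_0,y))\big)\ \big|\ (z_0,z_1)\in Q(y)\big\}. \tag{4.2}$$

Then (1.2) coincides with (3.1) for $R=Q^\Delta$ and $\bar w=(\bar z_0,0)$. As before, $Q_J^\Delta(y):=Q^\Delta(y)\cap(Z_0\times J)$.

For the first result, let $Z_1=Z^1\times\dots\times Z^q$, fix real *orders* $p_1,\dots,p_q\ge1$, and put $p:=\max_ip_i$. For $r>0$ and $z\in Z_1$ define

$$D_rz:=(r^{1-p_i}z^i)_i,\qquad\nu(z):=\max_i\|z^i\|^{1/p_i},\qquad\Delta(z):=D_{\nu(z)}z,\quad\Delta(0):=0. \tag{4.3}$$

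Then $\|\Delta(z)\|=\nu(z)$, and $\Delta$ is a homeomorphism with inverse $\Pi(a):=(\|a\|^{p_i-1}a^i)_i$. For $q=1$ it is the radial root $\Delta(z)=\|z\|^{1/p-1}z$.

**Theorem 4.1. (Singularities that are regular in all directions.)** *In* (4.1)*, let $G$ be $C^1$ around $(0,\bar v)$ with $G(0,v)=0$. Suppose that there is $M\ge1$ such that*

$$\|D_{\|u\|}\nabla G(u,v)\|\le M\quad\text{and}\quad\operatorname{reg}\big(D_{\|u\|}\nabla_uG(u,v)\big)\le M \tag{4.4}$$

*for all $(u,v)$ near $(0,\bar v)$ with $u\ne0$. If $\dim Z_1\ge2$, put $J:=Z_1$. If $Z_1=\mathbb R$, assume one of the following:*

- *$G(\cdot,v)$ takes both signs in every neighborhood of $0$ for each $v$ near $\bar v$, and $J:=\mathbb R$;*
- *$\pm G\ge0$ near $(0,\bar v)$, and $J:=\mathbb R_\pm$.*

*Then, for every field $Q$ and for $\Delta$ from* (4.3)*:*

(i) *$S$ is metrically regular around $(\bar x,\bar y)$ if and only if $Q_J^\Delta$ is Lipschitz-like around $(\bar y,\bar w)$;*

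(ii) *$S$ is subregular at $(\bar x,\bar y)$ if and only if $Q_J^\Delta$ is calm at $(\bar y,\bar w)$.*

*Proof.* We use two elementary estimates:

$$\|D_sz\|\le C^{p-1}\|D_rz\|\quad\text{if }0<r\le Cs\text{ and }C\ge1, \tag{4.5}$$

$$\frac{\|a-b\|}{1+p}\le\|D_r(\Pi a-\Pi b)\|\le(1+p)\|a-b\|\quad\text{if }r=\max\{\|a\|,\|b\|\}>0. \tag{4.6}$$

The first is immediate. For the second, let $r=\|a\|$, $\tau:=\|b\|/r$, and $e:=D_r(\Pi a-\Pi b)$. Then $e^i=a^i-\tau^{p_i-1}b^i$, and so
$$\|e-(a-b)\|\le(\tau-\tau^p)r\le p(1-\tau)r=p(\|a\|-\|b\|).$$
The number $\|a\|-\|b\|$ is at most $\|a-b\|$. It is also at most $\|e\|$, as one sees from an index with $\|a^i\|=r$. This proves (4.6). We now check the assumptions of Theorem 3.3 for $g$ in (4.2).

To verify (A1), let $z:=G(u,v)\ne0$ and $a:=\Delta(z)$. Then $u\ne0$, and (4.4) gives $\|z^i\|\le M\|u\|^{p_i}$, whence $\|a\|\le M\|u\|$. For $b$ close to $a$, estimates (4.5) and (4.6) yield
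$$\|D_{\|u\|}(\Pi b-z)\|\le(2M)^{p-1}(1+p)\|b-a\|.$$
Let $(y',w')$ be close to $(y,g(x,y))$, and put $v':=(w_0',y')$ and $b:=w_1'$. Apply Proposition 2.2 to $D_{\|u\|}G$, with the operator $D_{\|u\|}$ frozen. It gives
$$d\big(u,\{u'\mid G(u',v')=\Pi b\}\big)\le2M\big(\|D_{\|u\|}(\Pi b-z)\|+2M\|v'-v\|\big).$$
For each such $u'$ we have $(w_0',u')\in\Gamma(y',w')$. Thus (A1) holds with $\kappa$ and $\beta$ depending only on $M$ and $p$.

To verify (A2), let $G(u,v)=0$. If $u\ne0$, then $G(\cdot,v)$ is open at $u$. If $u=0$, then (4.4) shows that $G(\cdot,v)$ does not vanish identically on any neighborhood of $0$. Together with the sign assumption, this gives (A2).

To verify (A3) uniformly, take $(y,w)\in Y\times W_J$ near $(\bar y,\bar w)$ and put $a:=w_1$. Lemma 3.1(c), applied at $(w_0,0)$ with $y$ fixed, gives
$$x=(w_0,u)\in\Gamma(y,w)\quad\text{with}\quad\|u\|\le2\kappa\|a\|,$$
where $u=0$ if $a=0$. We select this point. Let $(x',y')$ be any point of a small fixed ball around $(\bar x,\bar y)$, and put
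$$t:=\|(x',y')-(x,y)\|,\qquad b:=g_1(x',y'),\qquad r:=\max\{\|a\|,\|b\|\}.$$
Suppose that $\|a-b\|>t$. Then $0<t<2r$, so $\|u\|+t\le(2\kappa+2)r$. The mean value inequality and (4.4) give $\|D_{\|u\|+t}(\Pi a-\Pi b)\|\le Mt$. By (4.5) and (4.6),
$$\|a-b\|\le(1+p)(2\kappa+2)^{p-1}Mt.$$
This bound also holds when $\|a-b\|\le t$. Since $g_0(x,y)=x_0$, condition (A3) holds uniformly, and Theorem 3.3 applies. $\square$

For integer orders, (4.4) can be checked by Taylor's formula. It holds if $G$ is $C^p$, the $u$-derivatives of $G^i$ of order less than $p_i$ vanish along $u=0$, and the leading part $\widehat G(u):=\big(\nabla_u^{p_i}G^i(0,\bar v)[u]^{p_i}/p_i!\big)_i$ satisfies $\sup_{\|u\|=1}\operatorname{reg}\nabla\widehat G(u)<\infty$. Unlike ordinary $p$-regularity, this condition involves all directions and not only the zeros of $\widehat G$.

The assumptions of Theorem 4.1 are automatic at the simplest degenerate points. Let $f$ be any base that is $C^2$ around $(\bar x,\bar y)$, and put $A:=\nabla_xf(\bar x,\bar y)$. We call $(\bar x,\bar y)$ a *fold* if:

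- the range of $A$ is $Z_0=\ker z^*$ for some nonzero $z^*\in Z^*$;
- $K:=\ker A$ is nonzero and complemented;
- the form $H(u,u'):=-\langle z^*,\nabla^2_{xx}f(\bar x,\bar y)(u,u')\rangle$ induces an isomorphism $H\colon K\to K^*$.

We then identify $Z$ with $Z_0\times\mathbb R$ so that $z_1=\langle z^*,z\rangle$.

**Corollary 4.2. (Folds.)** *Let $(\bar x,\bar y)$ be a fold. Then the values of $-f(\cdot,y)$ at its critical points near $\bar x$ locally form a graph $z_1=c(z_0,y)$, with $c$ of class $C^1$. Put $\Delta(s):=\operatorname{sgn}(s)\sqrt{|s|}$, and let $J$ be $\mathbb R$, $\mathbb R_+$, or $\mathbb R_-$ according as $H$ is indefinite, positive, or negative. Then assertions* (i) *and* (ii) *of Theorem 4.1 hold for every field $Q$.*

*Proof.* Write $x=\bar x+\zeta+\xi$, where $\xi\in K$ and $\zeta$ lies in a closed complement of $K$. By the inverse function theorem, $x_0:=-f_0(x,y)$, $\xi$, and $y$ are local $C^2$ coordinates. In them,
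$$-f=(x_0,F(\xi,v)),\qquad v=(x_0,y). \tag{4.7}$$
Since $\nabla_xf_1(\bar x,\bar y)=0$, we have $\nabla_\xi F(0,\bar v)=0$ and $\nabla^2_{\xi\xi}F(0,\bar v)=H$. The implicit function theorem gives a unique critical point $\xi(v)$ of $F(\cdot,v)$ near $0$, and $\xi(\cdot)$ is $C^1$. Put
$$c(v):=F(\xi(v),v),\qquad G(u,v):=F(\xi(v)+u,v)-c(v).$$
In the coordinates $(x_0,u,y)$ with $u:=\xi-\xi(v)$, the base has the form (4.1). This change of coordinates is locally bi-Lipschitz and keeps $y$ fixed, so it preserves the Lipschitz-like property and the calmness of $S^{-1}$.

As $(u,v)\to(0,\bar v)$, we have
$$\nabla_uG=Hu+o(\|u\|),\qquad G=\tfrac12H(u,u)+o(\|u\|^2),$$
$$\nabla_vG=\nabla_\xi F(\xi(v)+u,v)\nabla\xi(v)+\nabla_vF(\xi(v)+u,v)-\nabla_vF(\xi(v),v)=O(\|u\|).$$
These relations give (4.4) with $q=1$ and $p=2$. If $H$ is indefinite, then $G(\cdot,v)$ takes both signs near $0$. If $\pm H\ge0$, the Cauchy–Schwarz inequality gives $\|Hu\|^2\le\pm\|H\|\,H(u,u)$. Hence $\pm H$ is coercive, and $\pm G\ge0$ near $(0,\bar v)$. $\square$

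We next drop nondegeneracy of the singular part. In (4.1), let $K=\mathbb R^n$ with the Euclidean norm and $Z_1=\mathbb R$. Let $G=G(u)$ be independent of $v$, real-analytic near $0$, and not identically zero.

Define the *type* $J(u)$ of a zero $u$ of $G$ to be $\mathbb R_+$ if $u$ is a local minimizer, $\mathbb R_-$ if it is a local maximizer, and $\mathbb R$ otherwise. Let $\mathcal J$ be the set of types that occur in every neighborhood of $0$, so that $J(0)\in\mathcal J$. Call a sign *attained* if $G$ takes it in every neighborhood of $0$. For small $\delta>0$ and small $s\neq0$ of an attained sign, put

$$m_\delta(s):=\min\{\|\nabla G(u)\|\mid\|u\|\le\delta,\ G(u)=s\}. \tag{4.8}$$

**Lemma 4.3. (Asymptotics of the least gradient.)** *For each attained sign there are an exponent $\theta_\pm\in[0,1)$, independent of small $\delta$, and constants $\alpha_\delta^\pm>0$ such that*
$$m_\delta(s)=\alpha_\delta^\pm|s|^{\theta_\pm}(1+o(1))\quad\text{as }\pm s\downarrow0.$$

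*Proof.* We use standard facts on the o-minimal structure $\mathbb R_{\rm an}$ [17, 18]. Minima, derivatives, and limits of definable functions are definable. Definable subsets of $\mathbb R$ are finite unions of points and intervals. Definable functions of one variable have convergent one-sided Puiseux expansions.

The function $(\delta,s)\mapsto m_\delta(s)$ is definable and bounded. The Łojasiewicz inequality [13] states that $\|\nabla G\|\ge C|G|^\theta$ near $0$ for some $C>0$ and $\theta\in(0,1)$. Hence the leading term of $m_\delta$ has a positive coefficient and a rational exponent $\theta(\delta)\in[0,1)$. The function $\theta(\delta)=\lim_{\pm s\downarrow0}s\,m_\delta'(s)/m_\delta(s)$ is definable and takes only rational values. It therefore has finite range and is constant for small $\delta$. $\square$

For an attained sign define

$$\Delta_\delta(s):=\pm\frac{|s|^{1-\theta_\pm}}{(1-\theta_\pm)\,\alpha_\delta^\pm}\quad\text{for }\pm s\ge0,$$

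and put $\Delta_\delta(s):=s$ on a half-line whose sign is not attained. By Lemma 4.3,

$$\Delta_\delta'(s)\,m_\delta(s)\to1\quad\text{as }s\to0\text{ through attained signs}. \tag{4.9}$$

A change of $\delta$ multiplies $\Delta_\delta$ by a positive constant on each half-line. So the Lipschitz-like property of $Q_J^{\Delta_\delta}$ does not depend on $\delta$.

**Theorem 4.4. (Exact regularity bound for analytic singular parts.)** *In* (4.1)*, let $G=G(u)$ be a nonzero real-analytic scalar function near $0\in\mathbb R^n$, and let $Q$ be any field. Then $S$ is metrically regular around $(\bar x,\bar y)$ if and only if $Q_J^{\Delta_\delta}$ is Lipschitz-like around $(\bar y,\bar w)$ for every $J\in\mathcal J$. Moreover,*

$$\operatorname{reg}S(\bar x,\bar y)=\lim_{\delta\downarrow0}\ \max_{J\in\mathcal J}\ \operatorname{lip}Q_J^{\Delta_\delta}(\bar y,\bar w). \tag{4.10}$$

*Proof.* Denote the maximum in (4.10) by $\ell_\delta$. For a given small $\delta$, let $g$ and $R=Q^{\Delta_\delta}$ be as in (4.2), and put $h:=\Delta_\delta\circ G$. Off the zero set of $G$, the function $h$ is $C^1$ with
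$$\|\nabla h(u)\|=\Delta_\delta'(G(u))\,\|\nabla G(u)\|.$$

We first show that $\operatorname{reg}S(\bar x,\bar y)\le\ell_\delta$. We may assume that $\ell_\delta<\infty$, and we fix $\ell>\ell_\delta$ and $\kappa>1$. By (4.9), $\|\nabla h(u)\|>1/\kappa$ for $u$ near $0$ with $G(u)\ne0$. Proposition 2.2 shows that $g$ is $(\kappa,0)$-open at the nonexceptional points near $(\bar x,\bar y)$. Choose $r$ in Lemma 3.1 so small that all zeros of $G$ in $\mathbb B_r(0)$ have types in $\mathcal J$ and $G(\mathbb B_r(0))\subset J(0)$.

Let $y,y'$ be near $\bar y$, let $x=(x_0,u)\in S^{-1}(y)$ be near $\bar x$, and put $w:=g(x,y)$. If $w_1=0$, take $J:=J(u)$. If $\pm w_1>0$, take $J:=\mathbb R_\pm$ when $\mathbb R_\pm\in\mathcal J$, and $J:=\mathbb R$ otherwise. In the last case necessarily $J(0)=\mathbb R$. Thus always $J\in\mathcal J$ and $w\in R_J(y)$, so there is $w'\in R_J(y')$ with $\|w'-w\|\le\ell\|y-y'\|$. Lemma 3.1 now applies in every case:

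- If $w_1\ne0$ and $w_1w_1'\ge0$, we are in case (a).
- If $w_1=0$, we are in case (b), because $w_1'\in J(u)$ and $G$ does not vanish identically near $u$.
- If $w_1>0>w_1'$, then $\mathbb R_+\notin\mathcal J$. No zero in $\mathbb B_r(0)$ is a local minimizer, so we are in case (c). The case $w_1<0<w_1'$ is symmetric.

Hence $d(x,S^{-1}(y'))\le\kappa\ell\|y-y'\|$, which proves the inequality.

Conversely, suppose that $S$ is metrically regular. Take $\sigma>\operatorname{reg}S(\bar x,\bar y)$, small open sets $U$ and $V$ satisfying (3.4), and any small $\delta$ with $\mathbb B_\delta(\bar x)\subset U$. Fix $J\in\mathcal J$ and $L>1$. For $w\in W_J$ near $\bar w$ we select $x=(w_0,u)$ as follows.

If $w_1\ne0$, its sign is attained, and we let $u$ be a minimizer in (4.8) for $s:=\Delta_\delta^{-1}(w_1)$. By (4.9), $0<\|\nabla h(u)\|<L$ when $w_1$ is small. So $g$ is $(L,0)$-calm at $(x,y)$, satisfies (3.5), and maps a neighborhood of $(x,y)$ into $W_J$.

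If $w_1=0$, let $u$ be a fixed zero of type $J$ in $\mathbb B_\delta(0)$. By the intermediate value theorem, $h$ maps each small ball around $u$ onto a relative neighborhood of $0$ in $J$. So again (3.5) holds and $g$ locally takes values in $W_J$. Also, $g_0(x,y)=x_0$ is $(L,0)$-calm.

Lemma 3.2 gives $\operatorname{lip}R_J(\bar y,\bar w)\le L\sigma$. Hence $\ell_\delta\le\sigma$ for all small $\delta$, and the theorem follows. $\square$

**Remark 4.5. (Examples and the role of uniformity.)** Let $Z_0=\{0\}$, $c=0$, $Y=\mathbb R$, and $\bar y=0$.

(i) For $G(u)=u_1^2-u_2^2$ we have $m_\delta(s)=2\sqrt{|s|}$ and $\mathcal J=\{\mathbb R\}$. Then (4.10) is the formula stated in Section 1.

(ii) Let $G(u)=u_1^3+u_2^2$. On the level set $G=s$ we have $u_1\le s^{1/3}$ and $\|\nabla G\|^2=9u_1^4-4u_1^3+4s$, which decreases in $u_1$ for $u_1<1/3$. Hence $m_\delta(s)=3|s|^{2/3}$, $\Delta_\delta(s)=s^{1/3}$, and $\mathcal J=\{\mathbb R\}$. For every field,
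$$\operatorname{reg}S(0,0)=\operatorname{lip}Q^{1/3}(0,0).$$

(iii) Uniformity cannot be dropped from Theorem 3.3(ii). In example (ii), conditions (A1)–(A3) hold by the proof of Theorem 4.4. Take $Q(y)=\{-y^2\}$. For $u\in S^{-1}(y)$, increasing $|u_2|$ to $\sqrt{u_2^2+y^2}$ gives a point of $S^{-1}(0)$ within distance $|y|$. Thus $S$ is subregular at the origin, although $Q^{1/3}(y)=\{-|y|^{2/3}\}$ is not calm.

## 5 Failure of Metric Criteria at Corank-One Points Other than Folds

Corollary 4.2 says that metric regularity of $S$ is the Lipschitz-like property of $Q$ in a suitable metric, after restriction to a closed set. We now show that such a description can be impossible.

Let $Y=\mathbb R$ and $X=Z=\mathbb R^n$. A *metric criterion* for $f$ at $(\bar x,\bar y)$ consists of a closed set $\Sigma\subset Y\times Z$ containing $(\bar y,\bar z)$ and a metric $\rho$ inducing the usual topology on $\Sigma$. We require that, for every closed-graph field $Q$ with $\bar z\in Q(\bar y)$, metric regularity of $S$ around $(\bar x,\bar y)$ be equivalent to the following property.

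**(M)** There is $\ell>0$ such that for all $(y,z)\in\Sigma\cap\operatorname{gph}Q$ near $(\bar y,\bar z)$ and all $y'$ near $\bar y$, some $(y',z')\in\Sigma\cap\operatorname{gph}Q$ satisfies $\rho((y,z),(y',z'))\le\ell|y-y'|$.

**Theorem 5.1. (Metric criteria at simple zeros of the Jacobian.)** *Let $f\colon\mathbb R^n\times\mathbb R\to\mathbb R^n$ be $C^2$ around $(\bar x,\bar y)$, and let $\bar x$ be an isolated solution of $f(x,\bar y)=f(\bar x,\bar y)$. Suppose that $\det\nabla_xf$ vanishes at $(\bar x,\bar y)$ and has nonzero derivative there with respect to $(x,y)$. Then $f$ admits a metric criterion at $(\bar x,\bar y)$ if and only if this point is a fold.*

*Proof.* At a fold, Corollary 4.2 provides a criterion. Let $\Sigma$ be the part of $\{(y,z)\mid z_1-c(z_0,y)\in J\}$ in a small closed ball around $(\bar y,\bar z)$. Let $\rho$ be the distance between images under $(y,z)\mapsto\big(y,z_0,\Delta(z_1-c(z_0,y))\big)$.

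Suppose now that the point is not a fold and that a criterion $(\Sigma,\rho)$ exists. We may take $\bar y=0$. The determinant has zero derivative at matrices of corank at least two, so $\nabla_xf(\bar x,\bar y)$ has corank one. We can therefore use the coordinates (4.7), with $\xi\in\mathbb R$. In them, $\det\nabla_xf$ equals $F_\xi$ times a nonvanishing $C^1$ factor. Since the point is not a fold, at $(0,\bar v)$ we have
$$F_\xi=F_{\xi\xi}=0,\qquad\nabla_vF_\xi\ne0.$$
Choose $d_0\in Z_0$ with $\alpha:=\nabla_vF_\xi(0,\bar v)(d_0,1)\ne0$, and put
$$Q_0(y):=\{\bar z_0+yd_0\}\times\mathbb R.$$
In the coordinates $(x_0,\xi)$, the inverse solution map for $Q_0$ is locally $y\mapsto\{\bar z_0+yd_0\}\times\mathbb R$, which is Lipschitz-like. Hence $Q_0$ satisfies (M) with some $\ell$.

Fix a small $a>0$. Starting from $(0,\bar z)$ and applying (M) repeatedly, we obtain for each $k$ a chain of points of $\Sigma\cap\operatorname{gph}Q_0$ over the nodes $ja/k$, $|j|\le k$, with consecutive $\rho$-distances at most $\ell a/k$. The chains stay in the $\rho$-ball of radius $\ell a$, which for small $a$ lies in a compact set where (M) applies. By the Arzelà–Ascoli argument, a subsequence of the chains converges to a $\rho$-Lipschitz curve
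$$y\mapsto(y,\ \bar z_0+yd_0,\ b(y))\in\Sigma,\qquad|y|\le a,$$
where $b$ is continuous and $b(0)=\bar z_1$.

This curve is the closed graph of a field satisfying (M), so its solution map is metrically regular. In other words, for
$$\Psi(\xi,y):=F\big(\xi,\bar v+y(d_0,1)\big)-b(y),$$
the mapping $T(y):=\{\xi\mid\Psi(\xi,y)=0\}$ is Lipschitz-like around $(0,0)$. Since $0$ is isolated in $T(0)$, there are $r,\sigma>0$ such that
$$\emptyset\ne T(y)\cap[-r,r]\subset[-\sigma|y|,\sigma|y|]\quad\text{for all small }y.$$
For $|\xi|\le\sigma|y|$ we have $\Psi_\xi(\xi,y)=\alpha y+o(|y|)$. Thus, for small $y\ne0$, the function $\Psi(\cdot,y)$ has exactly one zero in $[-r,r]$, and $\Psi(r,y)$ has the sign of $\alpha y$. This sign changes with $y$, whereas $\Psi(r,y)\to\Psi(r,0)\ne0$ as $y\to0$. The contradiction completes the proof. $\square$

**Remark 5.2. (The cusp.)** Whitney's cusp $f(x,y)=(x_1,\ x_2^3-x_1x_2)$ satisfies the assumptions of Theorem 5.1 at the origin and is not a fold. Among the three generic local types of smooth mappings of the plane [19], a metric criterion therefore exists at regular points by [1], exists at folds by Corollary 4.2, and does not exist at cusps.
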